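# A short proof of adaptivity in the symmetric log-concave location model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha (2021) showed that a truncated one step estimator, built from a log-concave density estimator, is adaptive for the center of a symmetric log-concave density. We give a short, elementary proof. Comparing the probabilities of adjacent intervals confines the estimated score to a single non-random bracket. The empirical process term then needs only symmetrization and Doob's inequality. The proof covers every estimator and truncation level allowed by the original theorem. It also shows that the Lipschitz assumption on the true score, whose necessity was left open, can be dropped.

## 1. Introduction

Consider a sample from a density $f_0=g_0(\cdot-\theta_0)$, where both the center $\theta_0$ and the even density $g_0$ are unknown. Suppose that $f_0$ has finite Fisher information for location, meaning that it is absolutely continuous and
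$$
\mathcal I_{f_0}=\int_{\{f_0>0\}}\frac{f_0'(x)^2}{f_0(x)}\,dx<\infty .
$$
An estimator of $\theta_0$ is adaptive if it attains the asymptotic variance $\mathcal I_{f_0}^{-1}$ without knowledge of $g_0$. The problem originates with Stein (1956), and adaptive estimators were found by van Eeden (1970), Beran (1974), Sacks (1975) and Stone (1975). Their constructions require choices such as a bandwidth or a number of basis functions.

For log-concave $g_0$, Laha (2021) takes the score from a log-concave density estimator, so that only a truncation level remains to be chosen. Her main theorem states that the resulting one step estimator is adaptive. Saha, Das and Laha (2023) treat a two-sample analogue. Wang and Gao (2026) obtain finite-sample bounds, optimal up to constants, for a different estimator. We know of no proof of Laha's theorem other than the original one.

The difficulty is that the estimated score depends on the whole sample in an unspecified way, while the assumed rate of convergence concerns only the density. The original proof passes from the density to its logarithm, and from there to the derivative, assuming that the true score is Lipschitz. It uses more than fifteen auxiliary lemmas, bracketing entropy bounds, a local maximal inequality, a Glivenko–Cantelli theorem for changing classes, and a uniform integrability argument along subsequences.

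We replace these by three observations.

1. The log-ratio of the probabilities of two adjacent intervals, divided by their common length, lies between the values of the score at the outer endpoints. The Hellinger distance controls this ratio directly, so the estimated score lies in one non-random bracket.
2. The level sets of two non-decreasing functions differ by an interval. A maximal inequality over intervals therefore handles the empirical process term.
3. Reflection about the preliminary estimator reduces the bias term to one inner product in $L_2$.

The estimator is Laha's. The division into an empirical process term and a bias term, which she also uses, is standard (Bickel, 1982; van der Vaart, 1998, Section 25.8). The first observation is an integrated form of her use of difference quotients of a concave function. It is also close in spirit to the confidence bands of Walther et al. (2022) for a log-concave density and of Lewis et al. (2025) for its score. Integration over level sets is a familiar device for VC-major classes; see Baraud (2016). Our proofs use no result from Laha (2021).

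### 1.1. Notation and terminology

The *score* of a density $q$ means minus the right derivative of $\log q$ on the interior of $\{q>0\}$, and zero elsewhere. With this sign, the score of a log-concave density is non-decreasing on that interior. We write $\|\cdot\|_2$ for the norm of $L_2(\mathbb R)$, and $H(q_1,q_2)=2^{-1/2}\|\sqrt{q_1}-\sqrt{q_2}\|_2$ for the Hellinger distance. For a measure $Q$ we abbreviate $\int v\,dQ$ to $Qv$. "With high probability" means with probability tending to one.

### 1.2. Problem set up

Let $\mathcal{SLC}_0$ be the class of even, upper semicontinuous, log-concave densities, and let
$$
\mathcal P_0=\{g(\cdot-\theta):\ \theta\in\mathbb R,\ g\in\mathcal{SLC}_0,\ \mathcal I_g<\infty\}.
$$
The observations $X_1,\dots,X_n$ are independent with density $f_0=g_0(\cdot-\theta_0)\in\mathcal P_0$ and law $P$. Their empirical measure is $\mathbb P_n$. We put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ and $\psi_0=\log g_0$.

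Section 2 defines the estimator and states the results, and Section 3 discusses their scope. The appendix contains the proofs.

## 2. One step estimator

Let $\bar\theta_n$ be a preliminary estimator of $\theta_0$, let $\tilde g_n$ be an even density estimating $g_0$, and put $\tilde\psi_n=\log\tilde g_n$. Given a truncation level $\eta_n\in(0,1/2)$, let $\xi_n$ be the $(1-\eta_n)$-quantile of $\tilde g_n$. With $\tilde\psi_n'$ denoting the right derivative, the truncated one step estimator is
$$
\tilde\theta_n=\bar\theta_n-\frac1{\hat{\mathcal I}_n(\eta_n)}\int_{\bar\theta_n-\xi_n}^{\bar\theta_n+\xi_n}\tilde\psi_n'(x-\bar\theta_n)\,d\mathbb P_n(x),
$$
where
$$
\hat{\mathcal I}_n(\eta_n)=\int_{\bar\theta_n-\xi_n}^{\bar\theta_n+\xi_n}\tilde\psi_n'(x-\bar\theta_n)^2\,d\mathbb P_n(x).
$$
Both $\bar\theta_n$ and $\tilde g_n$ may depend on all the observations.

### 2.1. Main result

We need the following rate of convergence.

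**Condition H.** For some $p\in(0,1/2]$, $H(\tilde g_n,g_0)=O_p(n^{-p})$.

**Theorem 1.** *Let $f_0\in\mathcal P_0$, let $\bar\theta_n-\theta_0=O_p(n^{-1/2})$, and let $\tilde g_n\in\mathcal{SLC}_0$ satisfy Condition H. Take $\eta_n=Cn^{-2p'/5}$ with $C>0$ and $p'\in(0,p]$. Then $\hat{\mathcal I}_n(\eta_n)\to_p\mathcal I_{f_0}$, and*
$$
\sqrt n(\tilde\theta_n-\theta_0)=-\frac1{\mathcal I_{f_0}\sqrt n}\sum_{i=1}^n\psi_0'(X_i-\theta_0)+o_p(1)\ \to_d\ N(0,\mathcal I_{f_0}^{-1}).
$$

The proof is in Appendix A. Theorem 1 contains Theorem 1 of Laha (2021), whose Condition 2 is our Condition H. Her theorem has two further hypotheses. Condition 1 asks for several forms of consistency of $\tilde g_n$, $\tilde\psi_n$ and $\tilde\psi_n'$. Assumption A asks that $\psi_0'$ be Lipschitz on the interior of $\{g_0>0\}$.

Dropping Assumption A enlarges the class of densities covered. It fails for the Laplace density, whose score jumps at zero. It also fails for every compactly supported member of $\mathcal P_0$, because a bounded score would prevent the density from vanishing continuously at the endpoints.

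Laha's Theorem 2 concerns an estimator of $g_0$ that need not be log-concave, and the same method applies to it.

**Smoothed symmetrized estimator.** Let $\hat f_n$ be the log-concave maximum likelihood estimator of $f_0$. Let $\hat\lambda_n^2$ be the sample variance minus the variance of $\hat f_n$, which is positive (Chen and Samworth, 2013). Let $\hat f_n^{sm}$ be the convolution of $\hat f_n$ with $N(0,\hat\lambda_n^2)$, and set
$$
\tilde g_n^{sym,sm}(z)=\tfrac12\{\hat f_n^{sm}(\bar\theta_n+z)+\hat f_n^{sm}(\bar\theta_n-z)\}.
$$

**Theorem 2.** *Let $f_0\in\mathcal P_0$ and $\bar\theta_n-\theta_0=O_p(n^{-1/2})$. The conclusions of Theorem 1 hold for $\tilde g_n=\tilde g_n^{sym,sm}$ and $\eta_n=Cn^{-2p'/5}$, where $C>0$ and $p'\in(0,1/5]$.*

The proof is in Appendix B. Again Assumption A is not needed.

## 3. Discussion

In the proof of Theorem 1, the non-random sequence $\eta_n\to0$ enters only through the relation
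$$
H(\tilde g_n,g_0)+|\bar\theta_n-\theta_0|=O_p(\eta_n^{5/2}).
$$
Smoothness is unnecessary for two reasons. A small shift of a bounded monotone function is close to it in mean, even if the function jumps. Moreover, finite Fisher information already forces the true score to be $o(\eta_n^{-1/2})$ on the truncation window.

The argument does rely on truncation. It does not settle Laha's conjectures that the untruncated one step estimator and the maximum likelihood estimator of $\theta_0$ are adaptive.

# Appendix

Appendices A and B prove Theorems 1 and 2, each followed by its auxiliary lemmas. Appendix C states the published facts that we quote.

Subtracting $\theta_0$ from the observations and from $\bar\theta_n$, we may assume that $\theta_0=0$. Write $f=f_0=g_0$ and $I=\mathcal I_{f_0}$, and let $s$ be the score of $f$. Then $Ps=0$ and $Ps^2=I>0$.

Put $\delta=\bar\theta_n$ and $\eta=\eta_n$. We usually suppress dependence on $n$, and always take $n$ large. Let $\tilde f=\tilde g_n(\cdot-\delta)$, with law $\tilde P$ and score $\tilde s$. Finally, put
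$$
T=[\delta-\xi_n,\delta+\xi_n],\qquad u=\tilde s\,1_T .
$$
In this notation $\hat{\mathcal I}_n(\eta_n)=\mathbb P_nu^2$, and
$$
\sqrt n\,\tilde\theta_n=\sqrt n\,\delta+\frac{\mathbb G_ns+\mathbb G_n(u-s)+\sqrt n\,Pu}{\mathbb P_nu^2}.\tag{1}
$$

## A. Proof of Theorem 1

We shall show that
$$
\mathbb P_nu^2\to_p I,\qquad \mathbb G_n(u-s)\to_p0,\qquad Pu=-\delta I+o_p(n^{-1/2}).\tag{2}
$$
Since $\sqrt n\,\delta=O_p(1)$, substitution in (1) gives $\sqrt n\,\tilde\theta_n=I^{-1}\mathbb G_ns+o_p(1)$. The central limit theorem then finishes the proof.

### First step: a non-random bracket for the score

Condition H and Lemma 3 give $\|\tilde f^{1/2}-f^{1/2}\|_2=O_p(n^{-p})=O_p(\eta^{5/2})$. By the triangle inequality in $L_2(A)$,
$$
\sup_{A\text{ Borel}}\big|\tilde P(A)^{1/2}-P(A)^{1/2}\big|=O_p(\eta^{5/2}).\tag{3}
$$

Define non-random numbers $a>b>c>0$ by
$$
P(a,\infty)=\eta/4,\qquad P(b,\infty)=\eta/2,\qquad P(c,\infty)=2\eta,
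$$
and let $W=[-b,b]$. Each of the two half-lines outside $T$ has $\tilde P$-measure $\eta$. By (3), each has $P$-measure $\eta(1+o_p(1))$. Thus, with high probability,
$$
[-c,c]\subset T\subset W.\tag{4}
$$
Similarly, with high probability $\tilde P$ gives positive mass to both half-lines outside $[-a,a]$. The log-concave density $\tilde f$ is then positive on a neighborhood of $[-a,a]$.

Let $M=s(a)$, so that $|s|\le M$ on $[-a,a]$. Since $a$ tends to the right end of the support and $I>0$, the number $M$ stays bounded away from zero. Monotonicity of $s$ gives
$$
M\eta/4\le\int_a^\infty sf=f(a),\qquad M^2\eta/4\le\int_a^\infty s^2f\to0.\tag{5}
$$
Set
$$
h=\frac{\eta}{8f(0)},\qquad \rho=\frac{\eta^{1/4}}{M^{1/2}} .
$$
Then $b+2h\le a$, because $\eta/4=P[b,a]\le(a-b)f(0)$. Also, by (5),
$$
M\rho=\eta^{1/2}/\rho=(M^2\eta)^{1/4}\to0.\tag{6}
$$

Every interval $J\subset[-a,a]$ of length $h$ has $P(J)\ge hf(a)\ge M\eta^2/(32f(0))$. Dividing (3) by $P(J)^{1/2}$, we obtain
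$$
\tau:=\sup_J\Big|\log\frac{\tilde P(J)}{P(J)}\Big|=O_p(\eta^{3/2}),
$$
where the supremum is over these intervals. Hence $2\tau/h=O_p(\eta^{1/2})=o_p(\rho)$. Apply Lemma 1 to the pair $(\tilde f,f)$ on $[x,x+2h]$, and to the pair $(f,\tilde f)$ on $[x-2h,x]$. With high probability this gives
$$
s(x-2h)-\rho\ \le\ \tilde s(x)\ \le\ s(x+2h)+\rho\qquad\text{for all }x\in W.\tag{7}
$$

From now on, all statements about $\tilde s$, $T$ and $u$ are made on the event where (4) and (7) hold. Since $\rho\le M$ for large $n$, we have $|\tilde s|\le2M$ and $|\tilde s-s|\le D$ on $W$, where
$$
D(x)=\{s(x+2h)-s(x-2h)+\rho\}\,1_W(x).
$$
This function is non-random and satisfies $0\le D\le3M$. Moreover,
$$
\int_W\{s(x+2h)-s(x-2h)\}\,dx=\int_{b-2h}^{b+2h}s-\int_{-b-2h}^{-b+2h}s\ \le\ 8hM.\tag{8}
$$
As $f\le f(0)$, it follows that $PD\le M\eta+\rho$. By (5) and (6),
$$
M\cdot PD\to0.\tag{9}
$$

### Second step: the Fisher information

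Let $w=s\,1_{\{|x|>c\}}$. By (4),
$$
u-s=(\tilde s-s)1_T-w1_{T^c},\tag{10}
$$
so $|u-s|\le D+|w|$. This non-random bound tends to zero in $L_2(P)$, because $PD^2\le3M\cdot PD\to0$ and $Pw^2\to0$. Therefore
$$
P(u-s)^2\to_p0,\qquad \mathbb P_n(u-s)^2\to_p0,\tag{11}
$$
the second by Markov's inequality applied to $\mathbb P_n(D+|w|)^2$. Since $\mathbb P_ns^2\to_pI$, the triangle inequality in $L_2(\mathbb P_n)$ gives $\mathbb P_nu^2\to_pI$.

### Third step: the empirical process term

For $v\in L_2(P)$, let $Z_n(v)=\sup_J|\mathbb G_n(v1_J)|$, where $J$ ranges over all intervals. Lemma 2 states that $EZ_n(v)\le8(Pv^2)^{1/2}$. For the last term of (10), this gives
$$
|\mathbb G_n(w1_{T^c})|\le2Z_n(w)\to_p0 .
$$

For the other term, let $K\subset W$ be any interval, and write
$$
(\tilde s-s)1_K=\int_{-2M}^{2M}\big(1_{\{\tilde s>t\}}-1_{\{s>t\}}\big)1_K\,dt .
$$
Both scores are non-decreasing on $W$. For each $t$, the integrand is therefore $\pm1_J$ for some interval $J$, possibly empty. If $x\in J$, then $t$ lies between $s(x)$ and $\tilde s(x)$. So $J$ is contained in the non-random set
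$$
B_t=\{x\in W:\ |s(x)-t|\le D(x)\}.
$$
By Fubini's theorem,
$$
\sup_{K\subset W}\big|\mathbb G_n\{(\tilde s-s)1_K\}\big|\le R_n:=\int_{-2M}^{2M}Z_n(1_{B_t})\,dt.\tag{12}
$$
Now $\int_{\mathbb R}P(B_t)\,dt=2PD$. Lemma 2, the Cauchy–Schwarz inequality and (9) yield
$$
ER_n\le8\int_{-2M}^{2M}P(B_t)^{1/2}\,dt\le8\,(8M\cdot PD)^{1/2}\to0 .
$$
Taking $K=T$ in (12), we conclude that $\mathbb G_n(u-s)\to_p0$.

### Fourth step: the bias term

Let $r=\sqrt f$. The reflection $x\mapsto2\delta-x$ preserves $r(x)r(x-2\delta)$, because $r$ is even. It changes the sign of $u$ almost everywhere, because $\tilde g_n$ is even. Hence $\int u(x)r(x)r(x-2\delta)\,dx=0$, and
$$
Pu=-\int u(x)r(x)\{r(x-2\delta)-r(x)\}\,dx .
$$
By (11), $\|ur-sr\|_2\to_p0$. By Lemma 3, $\|r(\cdot-2\delta)-r-\delta sr\|_2=o_p(n^{-1/2})$. Since $\|sr\|_2^2=I$ and $\delta=O_p(n^{-1/2})$, the Cauchy–Schwarz inequality gives $Pu=-\delta I+o_p(n^{-1/2})$. This completes the proof of (2) and of the theorem. ∎

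### A.1. Auxiliary lemmas for Theorem 1

**Lemma 1.** *Let $h>0$, and let $q_1,q_2$ be log-concave densities that are positive on a neighborhood of $[x,x+2h]$. Denote their laws by $Q_1,Q_2$ and their scores by $\sigma_1,\sigma_2$. Suppose that $|\log\{Q_1(J)/Q_2(J)\}|\le\tau$ for both halves $J$ of this interval. Then*
$$
\sigma_1(x)\le\sigma_2(x+2h)+2\tau/h .
$$

*Proof.* For $y\in[x,x+h]$ we have $q_i(y)=q_i(y+h)\exp\int_y^{y+h}\sigma_i$. The exponent lies between $h\sigma_i(x)$ and $h\sigma_i(x+2h)$. Integration over $y$ gives
$$
h\sigma_i(x)\le\log\frac{Q_i[x,x+h]}{Q_i[x+h,x+2h]}\le h\sigma_i(x+2h),\qquad i=1,2.
$$
The middle terms for $i=1$ and $i=2$ differ by at most $2\tau$. ∎

The next two lemmas are classical, the second going back to Hájek (1962). We include their proofs for completeness.

**Lemma 2.** *For every non-random $v\in L_2(P)$, we have $EZ_n(v)\le8(Pv^2)^{1/2}$.*

*Proof.* By dominated convergence, the supremum defining $Z_n(v)$ may be restricted to closed intervals with rational endpoints. This also shows that the integrand in (12) is jointly measurable in $t$ and the data. By Fact 1,
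$$
EZ_n(v)\le2n^{-1/2}E\sup_J\Big|\sum_{i:X_i\in J}\varepsilon_iv(X_i)\Big|
$$
for independent random signs $\varepsilon_i$. Condition on the observations and arrange them in increasing order. Each sum in the display is then a difference of two partial sums of one sequence of independent centered variables. By Fact 2, the conditional expectation of the supremum is at most $4\{\sum_iv(X_i)^2\}^{1/2}$. Jensen's inequality finishes the proof. ∎

**Lemma 3.** *Let $r=\sqrt f$. Then $\|r(\cdot-t)-r\|_2\le|t|\sqrt I/2$ for all $t$, and $\|r(\cdot-t)-r-tsr/2\|_2=o(|t|)$ as $t\to0$.*

*Proof.* The function $r$ is continuous on $\mathbb R$ and vanishes off the open interval $\{f>0\}$. On that interval it is locally Lipschitz, with derivative $-sr/2\in L_2(\mathbb R)$ almost everywhere. It is therefore an indefinite integral of $-sr/2$ on all of $\mathbb R$, and
$$
r(x-t)-r(x)=\frac t2\int_0^1(sr)(x-ty)\,dy .
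$$
Both claims follow from Minkowski's inequality and the continuity of translation in $L_2(\mathbb R)$. ∎

## B. Proof of Theorem 2

Here $\tilde f=(f_1+f_2)/2$, where $f_1=\hat f_n^{sm}$ and $f_2=\hat f_n^{sm}(2\delta-\cdot)$. These two densities are smooth and positive. They are log-concave because convolution preserves log-concavity. Let $s_1,s_2$ be their scores.

By Lemmas 3 and 4 and the symmetry of $f$, both are at Hellinger distance $O_p(\eta^{5/2})$ from $f$. So is $\tilde f$, which lies pointwise between them. The first step of Appendix A therefore gives (4) for $T$, and gives (7) for each of $s_1$ and $s_2$. Since
$$
\tilde s=\pi_1s_1+\pi_2s_2,\qquad \pi_j=\frac{f_j}{f_1+f_2},
$$
the bracket (7) holds for $\tilde s$ as well. The second and fourth steps now apply unchanged, as does the bound on $\mathbb G_n(w1_{T^c})$.

It remains to show that $\mathbb G_n\{\pi_j(s_j-s)1_T\}\to_p0$ for $j=1,2$. On $W$ we have $|\pi_j'|=\pi_1\pi_2|s_1-s_2|\le D$. Log-concave densities have finite fourth moments, so Markov's inequality gives $b=O(\eta^{-1/4})$. By (8),
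$$
\int_W|\pi_j'|\le8hM+2b\rho=O(1).
$$
For $x\in W$, write $\pi_j(x)=\pi_j(-b)+\int_W\pi_j'(y)1_{\{y\le x\}}\,dy$. The score $s_j$ is monotone, so (12) holds with $s_j$ in place of $\tilde s$. Using it for the intervals $T$ and $T\cap[y,\infty)$, we get
$$
\big|\mathbb G_n\{\pi_j(s_j-s)1_T\}\big|\le\Big(1+\int_W|\pi_j'|\Big)R_n\to_p0 .
$$
This proves the theorem. ∎

### B.1. Auxiliary lemma for Theorem 2

The following rate is stated by Laha (2021). The variance estimate below follows her argument, and the first display uses convexity in place of her total variation bound.

**Lemma 4.** *$H(\hat f_n^{sm},f)=O_p(n^{-1/5})$.*

*Proof.* The map $q\mapsto\|\sqrt q-\sqrt f\|_2^2$ is convex, and $\hat f_n^{sm}$ is a Gaussian average of translates of $\hat f_n$. Jensen's inequality and Lemma 3 give
$$
H(\hat f_n^{sm},f)^2\le2H(\hat f_n,f)^2+I\hat\lambda_n^2/4 .
$$
For $k=1,2$, the Cauchy–Schwarz inequality and Fact 3 give
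$$
\Big|\int x^k(\hat f_n-f)\Big|\le2H(\hat f_n,f)\Big(\int x^{2k}(\hat f_n+f)\Big)^{1/2}=O_p(n^{-2/5}).
$$
So the variance of $\hat f_n$ is within $O_p(n^{-2/5})$ of that of $f$. The sample variance is within $O_p(n^{-1/2})$ of the same number. Hence $\hat\lambda_n^2=O_p(n^{-2/5})$, and the lemma follows. ∎

## C. Technical facts

**Fact 1** (symmetrization; van der Vaart and Wellner, 1996, Lemma 2.3.1). Let $\mathcal F\subset L_1(P)$ be countable. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the observations. Then
$$
E\sup_{v\in\mathcal F}|\mathbb G_nv|\le2n^{-1/2}E\sup_{v\in\mathcal F}\Big|\sum_{i=1}^n\varepsilon_iv(X_i)\Big| .
$$

**Fact 2** (Doob's inequality). If $S_1,\dots,S_n$ are the partial sums of independent, centered, square integrable random variables, then $E\max_kS_k^2\le4ES_n^2$.

**Fact 3** (used only for Theorem 2). Let $\hat f_n$ be the log-concave maximum likelihood estimator based on an i.i.d. sample from a log-concave density $f$ on $\mathbb R$. Then $H(\hat f_n,f)=O_p(n^{-2/5})$ (Doss and Wellner, 2016, Theorem 3.2). Moreover, for some $\alpha>0$, $\int e^{\alpha|x|}|\hat f_n(x)-f(x)|\,dx\to0$ almost surely (Cule and Samworth, 2010, Theorem 4).
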